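# The conditionally optimal threshold for infinite activity Lévy jumps: uniqueness, expansions and fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the threshold that minimizes the mean squared error of truncated realized variance conditionally on the jump path, for a Lévy process with constant volatility observed at $n$ regular times in $[0,1]$. For symmetric stable jumps, two terms of its expansion and its asymptotic uniqueness were known. We prove that, for any infinite activity Lévy jumps, the minimizer is almost surely unique for every $n$. Under Feller's condition on the small jumps, it almost surely agrees with the unconditional optimum up to a polynomially small relative error. For stable-like jumps this gives an expansion to all logarithmic orders. When the Lévy tail is regularly varying with index in $(-2,0)$, we identify the first term that depends on the jump path, and prove a central limit theorem and a law of the iterated logarithm for it. For gamma-type jumps the path has a much larger effect: the leading term of the threshold is random exactly when the intensity parameter exceeds 2.

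## 1. Introduction

Consider a log price
$$X_t=\sigma W_t+J_t,\qquad t\in[0,1],\tag{1}$$
where $W$ is a Brownian motion and $J$ is an independent pure-jump Lévy process. We observe the increments $\Delta_iX=X_{ih}-X_{(i-1)h}$, with $h=1/n$. Hedging, model testing and volatility forecasting all require separating $\sigma^2$ from the contribution of the jumps. A standard tool is the truncated realized variance of Mancini [14],
$$TRV(\varepsilon)=\sum_{i=1}^n(\Delta_iX)^2I_{\{|\Delta_iX|\le\varepsilon\}}.$$
It is consistent for many thresholds, but its error in finite samples is sensitive to $\varepsilon$.

Figueroa-López and Mancini [10] proposed choosing $\varepsilon$ by minimizing one of
$$MSE(\varepsilon)=E[(TRV(\varepsilon)-\sigma^2)^2],\qquad cMSE(\varepsilon)=E[(TRV(\varepsilon)-\sigma^2)^2\mid J].$$
The second criterion describes the best uniform threshold for the jump path that actually occurred. Denote the respective minimizers by $\varepsilon_n^*$ and $\bar\varepsilon_n$, and put
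$$z_n^*=\frac{\varepsilon_n^{*2}}{\sigma^2h},\qquad \bar z_n=\frac{\bar\varepsilon_n^2}{\sigma^2h}.$$

In [10] it is shown that $\varepsilon_n^*$ is unique, that $z_n^*\sim(2-Y)\log n$ for symmetric $Y$-stable jumps, and that $\bar z_n\sim2\log n$ for finite activity jumps. Figueroa-López, Gong and Han [9] computed $z_n^*$ up to $o(1)$ for tempered stable jumps with $Y\in(1,2)$. Higher-order expansions of truncated moments are also used in [4], to remove the bias of $TRV$. The closest work to ours is [1], which treats the conditional criterion for symmetric $Y$-stable jumps. It proves that, a.s.,
$$\bar z_n=(2-Y)\log n+(Y-1+o(1))\log\log n,\tag{2}$$
and that the minimizer is unique once $n$ exceeds a random index. More general jumps are left open there.

Both terms in (2) are deterministic, so (2) does not reveal any effect of conditioning. Our aim is to find where the jump path enters the optimal threshold. We allow any drift and assume no symmetry. The findings are as follows.

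1. For every infinite activity Lévy process, $\bar\varepsilon_n$ is a.s. unique for **every** $n\ge1$ (Theorem 1).
2. Under Feller's condition on the Lévy measure, $\bar z_n-z_n^*=O(n^{-\eta})$ a.s. for some $\eta>0$, and (2) extends to a formula in terms of the truncated second moment of that measure (Theorem 2). For stable-like jumps we expand $\bar z_n$ to every order in $1/\log n$ (Corollary 1).
3. If the Lévy tail is regularly varying with index $-Y\in(-2,0)$, the path first enters $\bar z_n$ at order $n^{-Y/4+o(1)}$, through the sum of its squared small jumps. We give the limit law and the exact almost sure size of this term (Theorem 3), and the resulting gain in risk (Corollary 2).
4. If the absolute jumps have Lévy density asymptotic to $\lambda/r$ at zero, as in the variance gamma model, the path enters the constant term when $\lambda\le2$ and the **leading** term when $\lambda>2$ (Theorem 4). So the two criteria need not agree even to first order.

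As in [1], the volatility is constant and the optimal thresholds are benchmarks that depend on unknown quantities.

The idea of enclosing $\bar\varepsilon_n$ between deterministic thresholds comes from [1]. We implement it through a monotonicity property of the conditional bias, which removes the need to expand anything at a random threshold. The last step of our uniqueness proof is an envelope argument of a known kind; see Cox [6] for a general version under absolute continuity. The Gaussian and Dickman laws in Theorems 3 and 4 reflect the known limit behaviour of small jumps [2, 5, 11].

Section 2 gives the setting, and Section 3 treats uniqueness. Section 4 derives the deterministic terms and Section 5 the first random one. Section 6 deals with gamma-type jumps. The proofs are in Appendix A.

## 2. The framework and some preliminary results

The following assumption is always in force.

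**A1.** In (1), $\sigma>0$ is constant, and $J$ is a Lévy process independent of $W$, with no Gaussian part, arbitrary drift, and Lévy measure $\nu$ satisfying $\nu(\mathbb R)=\infty$.

Set
$$N(r)=\nu(\{|y|>r\}),\qquad U(r)=\int_{|y|\le r}y^2\,\nu(dy).$$
We use the normalized variables $u=\varepsilon/(\sigma\sqrt h)$ and $x_i=\Delta_iJ/(\sigma\sqrt h)$. Let $Z$ be standard normal with density $\phi$, and define
$$a(u,x)=\phi(u-x)+\phi(u+x),\qquad b(u,x)=\int_{-u}^us^2\phi(s-x)\,ds,$$
$$v(u,x)=\operatorname{Var}\big((Z+x)^2I_{\{|Z+x|\le u\}}\big).$$
These functions are even in $x$, and
$$0\le b\le u^2,\qquad \partial_ub=u^2a,\qquad \partial_uv=u^2a\,(u^2-2b).$$
Write $a_i=a(u,x_i)$ and $b_i=b(u,x_i)$, and put
$$S(u)=\sum_ib_i-n,\qquad A(u)=\sum_ia_i,\qquad g_i(u)=\frac{u^2}2+\sum_{j\ne i}b_j-n,\qquad G(u)=\sum_i\frac{a_i}{A}\,g_i.$$
Then $cMSE(\varepsilon)=\sigma^4h^2R(u)$, where
$$R(u)=S(u)^2+\sum_iv(u,x_i),\qquad R'(u)=2u^2A(u)G(u).\tag{3}$$
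Since $a_i$ and $g_i$ are independent, $u^*=\varepsilon_n^*/(\sigma\sqrt h)$ is the unique zero of $Eg_1$. These facts are in [10, Theorems 1 and 2]. We write $B(u)=ES(u)$.

**Proposition 1.** *For any $x_1,\dots,x_n$, the function $R$ attains its minimum, and every minimizer is a zero $\bar u\in(0,\sqrt{2n}]$ of $G$. For every such zero and every $u>0$,*
$$|S(\bar u)|\le\frac{\bar u^2}2,\qquad S(u)<-\frac{u^2}2\Rightarrow\bar u>u,\qquad S(u)>\frac{u^2}2\Rightarrow\bar u<u.\tag{4}$$
*The relations (4) also hold with $(B,u^*)$ in place of $(S,\bar u)$.*

**Some further notation.** We set
$$\psi(u,x)=b(u,x)-b(u,0),\qquad \tau(u)=1-b(u,0)=2u\phi(u)+2P(Z>u),$$
so that $S(u)=\sum_i\psi(u,x_i)-n\tau(u)$ and $\tau(u)\sim2u\phi(u)$ as $u\to\infty$. The letters $K,c,\eta$ denote positive constants that may change between occurrences. Convergence in law is written $\xrightarrow{d}$.

## 3. Uniqueness for every sample size

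The weights $a_i/A$ depend on $u$, so the monotonicity of each $g_i$ does not directly give uniqueness. Nevertheless, ties between minima have probability zero.

**Theorem 1.** *Under A1, almost surely, $cMSE$ has exactly one minimizer for every $n\ge1$.*

No density is required for the increments of $J$. From now on $\bar\varepsilon_n=\sigma\sqrt h\,\bar u$ denotes this minimizer.

## 4. Asymptotic behaviour of $\bar\varepsilon_n$: the deterministic terms

We replace stability by Feller's condition at zero, familiar from the small-time theory of Lévy processes [13].

**A2.** $\limsup_{r\downarrow0}r^2N(r)/U(r)<\infty$.

This holds for stable and tempered stable jumps of any index in $(0,2)$. It also holds whenever $N(r)$ lies between two positive multiples of $r^{-Y}$ near zero, with $Y\in(0,2)$, and whenever $U$ is slowly varying. Define
$$\ell(r)=\log\frac{\sigma^2}{U(r)},\qquad e_n=\sigma\sqrt{2h\,\ell(\sigma\sqrt h)},\qquad q_n=\frac{U(\varepsilon_n^*)}{\varepsilon_n^{*2}}.$$

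**Theorem 2.** *Assume A1 and A2. There are constants $K,\eta>0$ such that $q_n\ge n^\eta$ for large $n$ and, almost surely for large $n$,*
$$|\bar z_n-z_n^*|\le K\sqrt{\frac{\log n}{q_n}}.\tag{5}$$
*Moreover, almost surely,*
$$\bar z_n=2\ell(e_n)+\log\ell(e_n)+\log\frac4\pi+O(1).\tag{6}$$
*If $U$ is regularly varying at zero, the remainder in (6) is $o(1)$.*

**Remark 1.** The order of $\bar z_n$ need not be $\log n$. If $U(r)\sim1/\log(1/r)$, then a.s.
$$\bar z_n=2\log\log n+\log\log\log n+\log(\sigma^4/\pi)+o(1).$$

We next turn to stable-like jumps. Let $(1+Y)_{2j}=(1+Y)(2+Y)\cdots(2j+Y)$, with the empty product equal to 1, and let $(-1)!!=1$. Define $c_1,c_2,\dots$ by the identity of formal power series
$$\sum_{j\ge1}c_js^j=2\log\Big(1+\sum_{j\ge1}(-1)^{j-1}(2j-3)!!\,s^j\Big)-2\log\Big(\sum_{j\ge0}\frac{(2-Y)(1+Y)_{2j}}{(2-Y-2j)\,2^jj!}\,s^j\Big).$$
In particular, $c_1=2+(1+Y)(4-Y^2)/Y$.

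**Corollary 1.** *Assume A1, and suppose that $N(r)=\frac{2C}Yr^{-Y}(1+O(r^\beta))$ as $r\downarrow0$, with $Y\in(0,2)$ and $C,\beta>0$. Put*
$$L_Y=(2-Y)\log n,\qquad c_0=2\log\frac{(2-Y)\sigma^Y}{C\sqrt{2\pi}}.$$
*Then almost surely, for every $k\ge0$,*
$$\bar z_n=L_Y+(Y-1)\log\bar z_n+c_0+\sum_{j=1}^kc_j\bar z_n^{-j}+O\big((\log n)^{-k-1}\big).\tag{7}$$

Repeated substitution makes (7) explicit to any order. For example,
$$\bar z_n=L_Y+(Y-1)\log L_Y+c_0+\frac{(Y-1)^2\log L_Y+(Y-1)c_0+c_1}{L_Y}+O\Big(\frac{\log^2L_Y}{L_Y^2}\Big).$$
The model of [1] is the case $\nu(dy)=C|y|^{-1-Y}dy$ without drift, and the first two terms give (2). The constant $c_0$ agrees with the one found for $z_n^*$ in [9, Corollary 3.2] when $Y>1$.

## 5. The first random term

By (5), the jump path is invisible at every logarithmic order. To detect it we assume the following condition, which implies A2.

**A3.** $N$ is regularly varying at zero with index $-Y$, where $Y\in(0,2)$.

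Define
$$V(r)=\sum_{t\le1}(\Delta J_t)^2I_{\{|\Delta J_t|\le r\}},\qquad m_n=N(\varepsilon_n^*),\qquad \kappa_Y=\frac{2(2-Y)}{\sqrt{Y(4-Y)}}.$$
Thus $EV(r)=U(r)$. Theorem 2 gives $z_n^*\sim(2-Y)\log n$, and so $m_n=n^{Y/2+o(1)}$.

**Theorem 3.** *Assume A1 and A3.*

*(i) We have*
$$\bar z_n=z_n^*-2\Big(\frac{V(\varepsilon_n^*)}{U(\varepsilon_n^*)}-1\Big)+\frac{\xi_n}{\sqrt{m_n}},$$
*where $\xi_n\to0$ in probability and $\xi_n=o(\sqrt{\log\log n})$ almost surely.*

*(ii) $\sqrt{m_n}\,(\bar z_n-z_n^*)\xrightarrow{d}\kappa_YZ$.*

*(iii) Almost surely, the sequence*
$$\sqrt{\frac{m_n}{2\log\log n}}\;(\bar z_n-z_n^*)$$
*is bounded, and its set of limit points is $[-\kappa_Y,\kappa_Y]$.*

So the threshold is lowered when the small jumps of the path contribute more than their expected quadratic variation. By (ii), no deterministic sequence approximates $\bar z_n$ within $o_P(m_n^{-1/2})$.

The next result measures what is gained by conditioning.

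**Corollary 2.** *Under A1 and A3,*
$$2\sigma^4h-cMSE(\bar\varepsilon_n)\sim\varepsilon_n^{*2}U(\varepsilon_n^*)\quad\text{a.s.},\qquad 2\sigma^4h-MSE(\varepsilon_n^*)\sim\frac2{4-Y}\,\varepsilon_n^{*2}U(\varepsilon_n^*).$$

Both risks are asymptotic to $2\sigma^4h$, the variance of realized variance without jumps. They can fall below it because the thresholds depend on $\sigma$. Conditioning multiplies this second-order gain by $(4-Y)/2$.

## 6. Gamma-type jumps: a random leading term

Condition A2 cannot be dropped from (5). We show this under the next assumption.

**A4.** $N$ is continuously differentiable near zero, and $-rN'(r)\to\lambda\in(0,\infty)$ as $r\downarrow0$.

For the variance gamma Lévy density $C_\pm e^{-M_\pm|y|}/|y|$, we have $\lambda=C_++C_-$.

Let $\Pi$ be a Poisson process on $(0,\infty)$ with intensity $\lambda\,dy/y$, and put
$$D(r)=\sum_{y\in\Pi,\ y<r}y^2,\qquad r_0=\min_{y\in\Pi}\frac{y+y^{-1}}2>1.$$
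The variable $D(1)$ has the generalized Dickman law with parameter $\lambda/2$. For $r\ge1$, let $y(r)$ be the point of $\Pi$ nearest to $r$, taking the larger one in a tie. Define
$$g(r)=\frac{r^2}2-\frac\lambda4+\begin{cases}D(1),&1\le r<r_0,\\ D(y(r)),&r\ge r_0,\end{cases}\qquad \rho=\inf\{r\ge1:g(r)>0\}.$$

**Theorem 4.** *Under A1 and A4,*
$$\frac{z_n^*}{2\log n}\to1,\qquad \frac{\bar z_n}{2\log n}\xrightarrow{d}\rho^2.$$

*(i) If $\lambda\le2$, then $\rho=1$ almost surely, and*
$$\bar z_n-2\log n+\log\log n\xrightarrow{d}-\log\pi-2\log\Big(D(1)+\frac{2-\lambda}4\Big).$$

*(ii) If $\lambda>2$, then $1\le\rho\le\sqrt{\lambda/2}$ and*
$$P(\rho=1)=P\Big(D(1)>\frac{\lambda-2}4\Big)\in(0,1).$$

The reason for the transition is that each discarded jump also discards a Brownian increment. Under A4 there are about $\frac\lambda2\log n$ such losses. When $\lambda>2$, the small jumps of a given path may be too weak to offset them, and the threshold must then rise by a fixed factor.

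## Appendix A: Main proofs

Replacing $X$ by $X/\sigma$, we assume $\sigma=1$. Throughout, $\varepsilon=u\sqrt h$.

### A.1. Proof of Proposition 1

Each $g_i$ is strictly increasing, with $g_i(0)=-n$ and $g_i(u)\ge u^2/2-n$. Hence $G<0$ near zero and $G>0$ beyond $\sqrt{2n}$, and (3) gives the first assertion.

Since $g_i-S=u^2/2-b_i$, we have $|g_i-S|\le u^2/2$, and therefore $|G-S|\le u^2/2$. If $S(u)<-u^2/2$, every $g_i$ is negative on $[0,u]$. If $S(u)>u^2/2$, every $g_i$ is positive on $[u,\infty)$. This proves (4). The same argument applies to $Eg_1$ and $B$. ∎

### A.2. Proof of Theorem 1

It suffices to fix $n$.

**Step 1: $n\le4$.** Put $p_i=a_i/A$ and $r_i=x_i\tanh(ux_i)$. From
$$a(u,x)=2\phi(u)e^{-x^2/2}\cosh(ux)\tag{8}$$
we get $p_i'=p_i(r_i-\sum_jp_jr_j)$. Differentiating $G=S+u^2/2-\sum_ip_ib_i$ gives
$$G'(u)=u+\sum_{i<j}p_ip_j\big[2u^2A-(r_i-r_j)(b_i-b_j)\big].$$
If $|x_i|\ge|x_j|$, then $0\le r_i-r_j\le|x_i|$, so the product in the bracket is at most $|x_i|b_i$. For $x\ge0$, integration by parts gives
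$$xb(u,x)=\int_0^u(s^3-2s)[\phi(s-x)-\phi(s+x)]\,ds+u^2[\phi(u-x)-\phi(u+x)]\le\frac{u^4}{10}+u^2a(u,x).$$
Also $\sum_{i<j}p_ip_j\le3/8$. Thus $G'(u)\ge u(1-3u^3/80)>0$ on $(0,\sqrt8]$, and $G$ has only one zero.

From now on $n\ge5$. We use two elementary facts about real analytic functions.

**(F1)** Suppose $H(\vartheta,y)$ is analytic, with $y$ in an open interval, and $H(\vartheta,\cdot)\not\equiv0$ for each $\vartheta$. Then its zeros lie on countably many graphs $y=\zeta(\vartheta)$ of locally defined analytic functions. Indeed, each zero is a simple zero of some $\partial_y^jH$, so the implicit function theorem applies.

**(F2)** The zero set of a nonzero analytic function on an open box is null for any product of atomless probability measures. This follows by induction on the dimension and Fubini's theorem.

The $x_i$ are independent, and they are atomless because $\nu(\mathbb R)=\infty$ [15, Theorem 27.4].

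**Step 2: a null set.** For $\vartheta=(u_1,u_2,S_1,S_2)\in\mathbb R^4$ with $0<u_1<u_2$, let
$$f_\vartheta(y)=v(u_2,y)+2S_2b(u_2,y)-v(u_1,y)-2S_1b(u_1,y).$$
Choose $s_0\in(u_1,u_2)$ so that $s^4+2S_2s^2$ has no zero in $[s_0,u_2)$. As $y\to\infty$,
$$f_\vartheta(y)=\int_{s_0}^{u_2}(s^4+2S_2s^2)\phi(y-s)\,ds+O(\phi(y-s_0)),$$
and the integral dominates the remainder. So $f_\vartheta$ tends to zero but is eventually nonzero. In particular, $f_\vartheta'\not\equiv0$.

By (F1), the set
$$\mathcal E=\{x\in\mathbb R^n:\text{ for some }\vartheta,\ f_\vartheta'(x_i)=0\text{ for all }i\}$$
is covered by countably many analytic images of open subsets of $\mathbb R^4$. Since $n\ge5$, it is Lebesgue null.

**Step 3: distinct critical points have distinct gradients.** Apply (F1) to $G$, with $x$ as the parameter. All pairs of distinct positive zeros of $G$ are then given by countably many pairs of analytic functions $u_1(x)<u_2(x)$, each pair defined on an open box.

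For one such pair, put $\vartheta(x)=(u_1,u_2,S(u_1),S(u_2))$. By (3),
$$|\nabla_xR(u_2)-\nabla_xR(u_1)|^2=\sum_if'_{\vartheta(x)}(x_i)^2,$$
where the gradients are taken with $u$ fixed. The right side is analytic in $x$ and can vanish only on $\mathcal E$. It is therefore not identically zero, and by (F2) it is almost surely nonzero on the box. So, almost surely, distinct zeros of $G$ have distinct gradients $\nabla_xR$.

**Step 4: minimizers have the same gradient.** Let $M(x)=\min_{u\le\sqrt{2n}}R(u)$. On this range of $u$, $\partial_{x_i}^2R$ is uniformly bounded. Hence $M-Kx_i^2$ is concave in $x_i$ for some $K$. With the other coordinates fixed, $M$ is thus differentiable in $x_i$ outside a countable set. By Fubini's theorem, all its partial derivatives exist almost surely.

Take such a point $x$ and a minimizer $u$ at $x$. As a function of $x$, $R(u)-M$ is nonnegative and vanishes at that point. Thus $\partial_{x_i}R(u)=\partial_{x_i}M$ for every $i$. Step 3 now excludes two minimizers. ∎

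### A.3. Two lemmas

**Lemma 1.** *Let $u\ge1$, $k\ge0$ and $\theta\in(0,1)$. Constants may depend on $k$ and $\theta$.*

*(a) The $k$-th $x$-derivatives of $a$, $b$ and $v$ are bounded by $K$, $Ku^2$ and $Ku^4$, respectively.*

*(b) On $|x|\le(1-\theta)u$, those of $a$, $b-1-x^2$ and $v-2-4x^2$ are bounded by $Ke^{-cu^2}$.*

*(c) On $|x|\ge(1+\theta)u$, those of $a$, $b$ and $v$ are bounded by $Ke^{-cx^2}$.*

*Proof.* Differentiate the Gaussian integrals. For (b), subtract the untruncated moments, and use $|s-x|\ge\theta|s|$ on $|s|>u$. For (c), use $|s-x|\ge\theta|x|/2$ on $|s|\le u$. ∎

By evenness and Taylor's formula, as $u\to\infty$ we have, uniformly in $x$,
$$\psi=\begin{cases}(1+o(1))x^2,&|x|\le(1-\theta)u,\\-1+o(1),&|x|\ge(1+\theta)u.\end{cases}\tag{9}$$
Everywhere, $-1\le\psi\le\min(u^2,x^2+1)$. In particular, $|\psi|\le K(x^2\wedge u^2)$.

Let $\mu_u$ be the signed measure on $(0,\infty)$ with $\mu_u((0,r))=u^{-2}\psi(u,ur)$. It has the following properties as $u\to\infty$.

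- Its density is bounded in absolute value by $Kr$ on $(0,\frac12]$.
- Its total variation on $[2,\infty)$ tends to zero.
- Its total variation on $[\frac12,2]$ is bounded, because integration by parts gives $|\partial_xb|\le2u+u^2a$.
- For $r\ne1$, $\mu_u((0,r))\to\mu((0,r))$, where $\mu(dr)=2rI_{(0,1)}(r)\,dr-\delta_1(dr)$.

Next, let $\nu_n$ be the image of $h\nu$ under $y\mapsto y/\sqrt h$. Let $\gamma$ be the drift of $J$ for truncation at 1, and set
$$\delta=\int(x^2\wedge1)\,\nu_n(dx)=U(\sqrt h)+hN(\sqrt h),\qquad d=\sqrt h\Big(\gamma-\int_{\sqrt h<|y|\le1}y\,\nu(dy)\Big).$$

**Lemma 2.** *We have $\delta\to0$ and $d^2=o(\delta)$. For large $n$ and every smooth even $f$ with bounded derivatives of all orders $k\ge0$,*
$$\Big|Ef(x_1)-f(0)-\int(f-f(0))\,d\nu_n\Big|\le d^2|f''(0)|+K\delta^{3/2}\max_{k\le6}\|f^{(k)}\|_\infty.$$

*Proof.* Dominated convergence gives $\delta\to0$, and $\delta/h\ge N(\sqrt h)\to\infty$. For fixed $r\in(0,1)$, the Cauchy–Schwarz inequality gives $d^2\le2\delta U(r)+K_rh$. Letting $n\to\infty$ and then $r\to0$ shows that $d^2=o(\delta)$.

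The generator of $J_{ht}/\sqrt h$ is $\mathcal Lf=d\,f'+\mathcal Kf$, where $\mathcal K$ is the compensated jump operator and $\|\mathcal Kf\|_\infty\le2\delta(\|f\|_\infty+\|f''\|_\infty)$. Three applications of Dynkin's formula give
$$Ef(x_1)=f(0)+\mathcal Lf(0)+\tfrac12\mathcal L^2f(0)+O(\|\mathcal L^3f\|_\infty).$$
Since $f'(0)=0$, we have $\mathcal Lf(0)=\int(f-f(0))\,d\nu_n$. Apart from $d^2f''(0)$, every term of $\mathcal L^2f(0)$ and of $\mathcal L^3f$ carries a factor $O(\delta^{3/2})$. ∎

### A.4. Proof of Theorem 2

**Step 1: consequences of A2.** Let $Q(r)=N(r)+U(r)/r^2=\int(1\wedge y^2/r^2)\,\nu(dy)$. This function is locally absolutely continuous. By A2, for some $\alpha>0$ and almost all small $r$,
$$Q'(r)=-2U(r)/r^3\le-\alpha Q(r)/r.$$
Hence, for small $r$ and all $s\ge1$,
$$U(r)/r^2\ge cr^{-\alpha},\qquad U(sr)\le U(r)+s^2r^2N(r)\le Ks^2U(r).\tag{10}$$

Put $u_0=e_n/\sqrt h$. Then $u_0\to\infty$, $u_0^2\le2\log n$ for large $n$, and $\delta\asymp U(\sqrt h)=e^{-u_0^2/2}$. For any deterministic sequence $u\sim u_0$, it follows that $U(\varepsilon)\asymp U(e_n)$, that $u^k\delta^{1/2}\to0$ for each $k$, and that
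$$\delta\le KU(\varepsilon),\qquad hN(\varepsilon)\le KU(\varepsilon)/u^2,\qquad \int(x^2\wedge u^2)\,d\nu_n\le KU(\varepsilon).$$

Apply Lemma 2 to $\psi$, $\psi^2$ and $a$. Use (9) and the bound $|a(u,x)-a(u,0)|\le Ku^{-2}(x^2\wedge u^2)$, which follows from Lemma 1. For each fixed $\theta\in(0,1)$ we obtain
$$(1-o(1))U((1-\theta)\varepsilon)\le E\psi(u,x_1)\le(1+o(1))U((1+\theta)\varepsilon),\tag{11}$$
$$E\psi(u,x_1)^2\le Ku^2U(\varepsilon),\qquad Ea(u,x_1)=2\phi(u)+O(U(\varepsilon)/u^2).\tag{12}$$

**Step 2: location of $u^*$.** By (10), $\ell(e_n)=\ell(\sqrt h)+O(\log u_0)$. For fixed $w$, take
$$u^2=2\ell(e_n)+\log\ell(e_n)+\log(4/\pi)+w.$$
Then $u\sim u_0$ and $\tau(u)\sim e^{-w/2}U(e_n)$. Therefore
$$\frac{B(u)}{nU(e_n)}=\frac{E\psi(u,x_1)}{U(e_n)}-e^{-w/2}+o(1),\qquad \frac{nU(e_n)}{u^2}\to\infty.$$
By (10) and (11), the ratio $E\psi/U(e_n)$ eventually lies between two positive constants that do not depend on $w$. It tends to 1 if $U$ is regularly varying. Proposition 1 now gives (6) for $z_n^*$, with the stated remainder in each case.

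It also follows that $q_n\ge n^\eta$ and
$$t_n:=n\tau(u^*)\asymp nU(\varepsilon_n^*)=u^{*2}q_n,\tag{13}$$
with $\sim$ in place of $\asymp$ when $U$ is regularly varying.

**Step 3: linearization.** For $|w|\le1$, put $u_w=(u^{*2}+w)^{1/2}$. By (12) and (13),
$$EA(u_{\pm1})\sim2n\phi(u_{\pm1})\asymp u^*q_n.$$
The summands of $A$ are independent and lie in $[0,1]$. Bernstein's inequality and the Borel–Cantelli lemma give $A(u_{\pm1})\sim2n\phi(u_{\pm1})$ a.s.

By (8), $A/\phi$ is nondecreasing in $u$. The equivalence therefore holds uniformly between these two points. Consequently, a.s. and uniformly in $|w|\le1$,
$$\frac{d}{dw}S(u_w)=\frac{u_wA(u_w)}2=\Big(\frac12+o(1)\Big)t_ne^{-w/2}.\tag{14}$$

Let $T_n=S(u^*)-B(u^*)$. Its summands are bounded by $u^{*2}$, and its variance is at most $Ku^{*4}q_n$ by (12). The same two tools give
$$|T_n|\le Ku^{*2}\sqrt{q_n\log n}\qquad\text{a.s. for large }n.\tag{15}$$
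Since $|B(u^*)|\le u^{*2}/2$, we have $S(u^*)=o(t_n)$. Thus (14) and (4) place $\bar u$ in $(u_{-1},u_1)$. Using $|S(\bar u)|\le\bar u^2/2$ in (14), we first get $\bar z_n-z_n^*\to0$, and then
$$\bar z_n-z_n^*=-(2+o(1))\,\frac{T_n+O(u^{*2})}{t_n}\qquad\text{a.s.}\tag{16}$$
Together with (13) and (15), this proves (5), and hence (6). ∎

### A.5. Proof of Theorem 3

Write $u=u^*$, $\varepsilon=\varepsilon_n^*$, $m=m_n$ and $\psi=\psi(u,\cdot)$. Karamata's theorem [3] gives $U(r)\sim\frac Y{2-Y}r^2N(r)$. Thus
$$q_n\sim\frac Y{2-Y}\,m,\qquad t_n\sim\frac Y{2-Y}\,u^2m,\qquad \delta=n^{-(1-Y/2)+o(1)}.\tag{17}$$

**Step 1: from increments to jumps.** Consider the i.i.d. variables
$$\zeta_i=\psi(x_i)-\sum_{(i-1)h<t\le ih}\psi(\Delta J_t/\sqrt h).$$
Adding a jump of size $\sqrt h\,y$ to the $i$-th interval changes $\zeta_i$ by $\psi(x_i+y)-\psi(x_i)-\psi(y)$. By Lemma 1(a), this is at most $Ku^2(|x_i|\wedge1)(|y|\wedge1)$ in absolute value.

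The Poisson Poincaré inequality [12, Theorem 18.7] bounds the variance of a square integrable functional by the expected integral of this squared change against the intensity. Lemma 2, applied to $1-e^{-x^2}$, gives $E(x_i^2\wedge1)\le K\delta$. Hence $\operatorname{Var}\zeta_i\le Ku^4\delta^2$.

We also have
$$|\zeta_i|\le Ku^2\Big(1+\sum_{(i-1)h<t\le ih}\big((\Delta J_t)^2/h\big)\wedge1\Big).$$
All cumulants of this sum are at most $\delta$, so $E|\zeta_i|^p\le K_pu^{2p}$. Since $n\delta\le Ku^2m$, Rosenthal's inequality yields, for $p\ge2$,
$$E\Big|\frac{\sum_i(\zeta_i-E\zeta_i)}{u^2\sqrt m}\Big|^p\le K_p\big[(u^2\delta)^{p/2}+nm^{-p/2}\big].$$
For large $p$ this is summable in $n$. So, a.s., $T_n$ differs by $o(u^2\sqrt m)$ from the centered version of $\sum_{t\le1}\psi(\Delta J_t/\sqrt h)$.

**Step 2: Gaussian approximation.** On an extension of the probability space, the number of jumps exceeding $r$ in absolute value equals $\mathcal P(N(r))$ for all $r>0$, where $\mathcal P$ is a unit Poisson process. By the Komlós–Major–Tusnády theorem [8, Chapter 7, Section 5], we may also take a Brownian motion $\mathcal W$ with
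$$\sup_{t\ge0}\frac{|\mathcal P(t)-t-\mathcal W(t)|}{\log(2+t)}<\infty\qquad\text{a.s.}$$
Put
$$f_m(t)=\frac{\mathcal P(mt)-mt}{\sqrt m},\qquad \mathcal W_m(t)=\frac{\mathcal W(mt)}{\sqrt m},\qquad \|f\|=\sup_{t\ge0}\frac{|f(t)|}{1+t}.$$
Then $\|f_m-\mathcal W_m\|\to0$ a.s.

Define the linear functionals
$$\Lambda_nf=\int f\Big(\frac{N(r\varepsilon)}m\Big)\mu_u(dr),\qquad \Lambda_n^0f=\int f\Big(\frac{N(r\varepsilon)}m\Big)\mu(dr),\qquad \Lambda f=\int f(r^{-Y})\,\mu(dr).$$
Fix $Y'\in(Y,2)$. Potter's bound [3] gives $N(r\varepsilon)/m\le Kr^{-Y'}$ for $r\le1$, and the ratio is at most 1 for $r\ge1$. By the properties of $\mu_u$ in Section A.3, all three functionals are bounded by $K\|f\|$. Fubini's theorem and Step 1 give, a.s.,
$$\frac{T_n}{u^2\sqrt m}=\Lambda_n\mathcal W_m+o(1),\qquad \frac{V(\varepsilon)-U(\varepsilon)}{\varepsilon^2\sqrt m}=\Lambda_n^0f_m=\Lambda_n^0\mathcal W_m+o(1).\tag{18}$$

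Let $\Theta$ be the Banach space of continuous $f$ with $f(0)=0$ and $f(t)=o(t)$ at infinity, normed by $\|\cdot\|$. For $f\in\Theta$, both $\Lambda_nf$ and $\Lambda_n^0f$ tend to $\Lambda f$. Indeed, Potter's bound controls the integrals near $r=0$, and the contribution of $r>2$ vanishes. On compact intervals in between, $N(r\varepsilon)/m\to r^{-Y}$ uniformly, and the Helly–Bray theorem applies. Since the functionals are uniformly bounded, the convergence is uniform on compact subsets of $\Theta$.

**Step 3: conclusion.** Each $\mathcal W_m$ is a Brownian motion, and
$$\Lambda\mathcal W=\int_1^\infty t^{-2/Y}\,d\mathcal W(t)$$
is centered normal with variance $Y/(4-Y)$.

Strassen's theorem [7, Theorem 1.4.1] states that, a.s., $\mathcal W_k/\sqrt{2\log\log k}$ is relatively compact in $\Theta$, with limit set
$$\Big\{f:\ f\text{ absolutely continuous},\ f(0)=0,\ \int_0^\infty f'(t)^2dt\le1\Big\}.$$
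The same holds along $k=m_n$, because $m_n\to\infty$, $m_{n+1}/m_n\to1$, and time rescaling acts continuously on $\Theta$. The image of this set under $\Lambda$ is the interval with endpoints $\pm\sqrt{Y/(4-Y)}$. Also $\log\log m_n\sim\log\log n$.

By tightness and by this relative compactness, replacing $\Lambda_n$ or $\Lambda_n^0$ by $\Lambda$ in (18) causes an error that is $o_P(1)$ and a.s. $o(\sqrt{\log\log n})$. From (16)–(18), with errors of the same kind, both
$$\sqrt m\,(\bar z_n-z_n^*)\qquad\text{and}\qquad-2\sqrt m\,\Big(\frac{V(\varepsilon)}{U(\varepsilon)}-1\Big)$$
equal $-\frac{2(2-Y)}Y\Lambda\mathcal W_m$. All three assertions follow. ∎

### A.6. Proof of Corollary 1

We may assume $\beta<Y$. Here $\delta\asymp h^{1-Y/2}$ and $d^2\le K(h+h^{2-Y})\log^2n$. Moreover,
$$\int\psi\,d\nu_n=hu^2\int N(r\varepsilon)\,\mu_u(dr),\qquad \Big|N(r)-\frac{2C}Yr^{-Y}\Big|\le K(r^{\beta-Y}+1).$$
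Lemma 2 and $|B(u^*)|\le u^{*2}/2$ therefore give
$$\tau(u^*)=2Ch^{1-Y/2}\Psi(u^*)\,(1+O(n^{-\eta})),\qquad \Psi(u)=\int_0^\infty\psi(u,x)x^{-1-Y}dx.\tag{19}$$

Split the last integral at $u/2$. Up to $O(e^{-cu^2})$, Lemma 1 gives
$$\Psi(u)=\frac{(u/2)^{2-Y}}{2-Y}-\frac{(u/2)^{-Y}}Y+u^{2-Y}E\big[F(Z/u);\,|Z|\le u/4\big],$$
where $F(s)=\int_{1/2}^{1-s}(r+s)^2r^{-1-Y}dr$ is smooth on $[-\frac14,\frac14]$. By Taylor's formula and symmetry, $\Psi$ has an asymptotic expansion in the powers $u^{2-Y-2j}$, $j\ge0$. None of these exponents is zero, so the expansion has no constant term.

To find its coefficients, use $\partial_ub=u^2a$ to write
$$\Psi'(u)=u^2E\big[(u+Z)^{-1-Y};\,|Z|\le u/2\big]+O(e^{-cu^2}).$$
Expanding this expectation and integrating, we obtain the asymptotic series
$$\Psi(u)\sim\sum_{j\ge0}\frac{(1+Y)_{2j}}{2^jj!\,(2-Y-2j)}\,u^{2-Y-2j}.$$
The expansion of the Gaussian tail gives
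$$\tau(u)\sim2u\phi(u)\Big(1+\sum_{j\ge1}(-1)^{j-1}(2j-3)!!\,u^{-2j}\Big).$$
Taking logarithms in (19) proves (7) for $z_n^*$, and (5) transfers it to $\bar z_n$. Undoing the scaling replaces $C$ by $C\sigma^{-Y}$. ∎

### A.7. Proof of Corollary 2

Write $u=u^*$ and $\varepsilon=\varepsilon_n^*$. Since $E[Z^4;|Z|>u]\sim u^2\tau(u)$, we have
$$nv(u,0)=2n-(1+o(1))u^2t_n.$$
Let $\chi(x)=v(u,x)-v(u,0)$. Lemma 1 gives
$$|\chi(x)|\le K_\theta(x^2\wedge u^2)+u^4I_{\{||x|/u-1|<\theta\}}.$$
By regular variation, the set in the indicator has $\nu_n$-measure at most $K\theta U(\varepsilon)/u^2$, for small fixed $\theta$ and large $n$. Hence $\int|\chi|\,d\nu_n=o(u^2U(\varepsilon))$.

Lemma 2 now gives $nE\chi(x_1)=o(u^2t_n)$ and $nE\chi(x_1)^2=O(u^8q_n)$. By Bernstein's inequality, $\sum_i\chi(x_i)=o(u^2t_n)$ a.s.

Since $|\partial_uv|\le u^2\partial_ub$ and $S(\bar u)-S(u^*)=o(t_n)$, moving from $u^*$ to $\bar u$ changes $\sum_iv(\cdot,x_i)$ by $o(u^2t_n)$. Also $S(\bar u)^2\le\bar u^4/4=o(u^2t_n)$. Thus, a.s.,
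$$R(\bar u)=2n-(1+o(1))u^2t_n.$$

For the unconditional risk, $ER(u^*)=B(u^*)^2+\operatorname{Var}T_n+nEv(u^*,x_1)$. Lemma 2, (9), (11) and Karamata's theorem give
$$\operatorname{Var}T_n\sim n^2\int_{|y|\le\varepsilon}y^4\,\nu(dy)\sim\frac Y{4-Y}u^4m_n\sim\frac{2-Y}{4-Y}u^2t_n.$$
Hence $ER(u^*)=2n-(\frac2{4-Y}+o(1))u^2t_n$. Multiply both expansions by $h^2$, and use $h^2u^2t_n\sim\varepsilon^2U(\varepsilon)$. ∎

### A.8. Proof of Theorem 4

Put $L=2\log n$. Under A4, $J$ has finite variation, $N(r)\sim\lambda\log(1/r)$ and $U(r)\sim\lambda r^2/2$.

**Step 1: the unconditional threshold.** Here $d=O(\sqrt h)$ and $\delta=O(hL)$. For $u=r\sqrt L$ with $r>0$ fixed, Lemma 2 and (9) give
$$\frac{nE\psi(u,x_1)}L\to\frac{\lambda r^2}2-\frac\lambda4.$$
The ratio $n\tau(u)/L$ tends to infinity if $r<1$, and to zero if $r>1$. So $Eg_1(u)$ is eventually negative in the first case and positive in the second. This proves $z_n^*/L\to1$.

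**Step 2: the increments.** The number of jumps larger than $h^{3/4}$ in absolute value is Poisson with mean $O(L)$. With probability tending to one, these jumps fall in distinct observation intervals. The absolute values of all other jumps sum to $O_P(h^{3/4})$.

Consequently, the drift and the other jumps perturb $(x_i)$ by a vector of maximum norm $O_P(h^{1/4})$ and Euclidean norm $O_P(1)$. The absolute jumps divided by $\sqrt{hL}$ form a Poisson process whose intensity converges locally to $\lambda\,dy/y$. The squares of its points below $\theta$ have expected sum $O(\theta^2)$.

Put $y_i=|x_i|/\sqrt L$ and $\mathcal I=\{i:|x_i|>1/L\}$. The preceding facts imply the joint convergence in law
$$\{y_i\}\to\Pi,\qquad \sum_{y_i<1}y_i^2\to D(1),\qquad \frac{\#\{i:y_i>1\}}L\to\frac\lambda4,\qquad \frac{|\mathcal I|}{L^2}\to0.\tag{20}$$
The first convergence is vague convergence of point measures on $(0,\infty)$. By Skorokhod's representation, we may assume that (20) holds almost surely, keeping the law of $(x_i)$ for each $n$.

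Let $y_-<1<y_+$ be the points of $\Pi$ adjacent to 1. Then $r_0<y_+$. Almost surely $y_-y_+\ne1$, so $r_0$ has a unique nearest point. Given $y_\pm$, the variable $D(1)$ is atomless, so also $g(1)\ne0$ and $g(r_0-)\ne0$ a.s. Fix a sample with all these properties.

**Step 3: the limit of the derivative.** Let $u=r_n\sqrt L$, where $r_n\to r\ge1$ is arbitrary. By (8),
$$\sum_{i\notin\mathcal I}a_i\sim2n\phi(u)=e^{-L(r^2-1+o(1))/2}.$$
For $i\in\mathcal I$, we have $a_i\asymp e^{-L(r_n-y_i)^2/2}$. Therefore
$$\frac{\log A(u)}L\to-\frac{H(r)}2,\qquad H(r)=\min\{r^2-1,\,(r-y(r))^2\}.\tag{21}$$

Note that $(r-y)^2>r^2-1$ exactly when $r<(y+y^{-1})/2$. So the weights $a_i/A$ concentrate as follows.

- If $r<r_0$, they concentrate on the indices outside $\mathcal I$.
- If $r>r_0$, they concentrate on the indices whose $y_i$ converge to a nearest point of $\Pi$ to $r$.
- If $r=r_0$, they concentrate on the union of these two groups.

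Now use
$$g_i(u)+n\tau(u)=\frac{u^2}2-b(u,0)+\sum_{j\ne i}\psi(u,x_j),$$
together with (9) and (20). After division by $L$, the right side tends to $r^2/2-\lambda/4+D(1)$, uniformly for $i\notin\mathcal I$, when $r\le r_0$. If $y_i$ converges to a nearest point $y$, it tends to $r^2/2-\lambda/4+D(y)$. The remaining indices are negligible, since $|g_i-g_j|\le u^2$.

With the convention $g(1-)=g(1)$, we conclude that
$$\text{all limit points of }\ \frac{G(u)+n\tau(u)}L\ \text{ lie between }g(r-)\text{ and }g(r).\tag{22}$$

**Step 4: the global minimizer.** For fixed $r<1$, we have $S(r\sqrt L)/L\to-\infty$. For fixed $r>1$, (9) and (20) give
$$\min_ig_i(r\sqrt L)/L\ge r^2/2-\lambda/4-o(1).$$
Hence $\bar u/\sqrt L$ is bounded, and each of its limit points $\bar r$ satisfies $\bar r\ge1$.

The function $g$ is right continuous, and it is strictly increasing on each of $[1,r_0)$ and $[r_0,\infty)$. If $\bar r<\rho$, both $g(\bar r-)$ and $g(\bar r)$ are negative. Then (22) contradicts $G(\bar u)=0$.

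Suppose instead that $\bar r>\rho$. Then $n\tau(\bar u)/L\to0$ along the subsequence, so (22) forbids $g(\bar r-)$ and $g(\bar r)$ from both being positive. This is already a contradiction if $\rho\ge r_0$.

It remains to treat $\rho<r_0$. Put $r_1=(y_-+y_+)/2$. Both values of $g$ are positive at every $r\in(\rho,r_0)$. They are also positive at every $r\ge r_0$ with $r>r_1$, since there $D(y(r))\ge D(1)$. Thus $\bar r\in[r_0,r_1]$.

On $[1,r_1]$ the point $y_-$ is a nearest point, so $H$ is strictly increasing there. Choose $\rho<s<s'<s''<r_0$. By (3),
$$R(\bar u)-R(s\sqrt L)=\int_{s\sqrt L}^{\bar u}2u^2A(u)G(u)\,du.$$
The statements (21) and (22) hold along arbitrary sequences, and so they give uniform bounds on compact intervals. The integrand is eventually positive up to $s''\sqrt L$, and this part contributes at least $e^{-L(H(s')+o(1))/2}$. The rest is at most $e^{-L(H(s'')+o(1))/2}$ in absolute value. Therefore $R(\bar u)>R(s\sqrt L)$, contradicting minimality.

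We have proved that $\bar u/\sqrt L\to\rho$.

**Step 5: the two regimes.** We have $\rho=1$ exactly when $g(1)=D(1)+(2-\lambda)/4>0$. In that case, (22) and $G(\bar u)=0$ give $n\tau(\bar u)/L\to g(1)$. Since $\tau(u)\sim2u\phi(u)$, this means
$$\bar z_n=2\log n-\log\log n-\log\pi-2\log g(1)+o(1).$$
For $\lambda\le2$ we have $g(1)>0$ a.s., which proves (i).

For $\lambda>2$, the inequality $g(r)\ge r^2/2-\lambda/4$ gives $\rho\le\sqrt{\lambda/2}$. The variable $D(1)$ takes both arbitrarily small and arbitrarily large values with positive probability. This proves (ii). ∎
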